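# Limits of Linear Contracts in Distributionally Robust Common Agency

Claude

*Autonomous unpublished manuscript*

## Abstract

Zuo (2026) showed that a principal who knows only the mean signal of each action can do no better than a linear contract. For $n$ principals sharing one agent, he showed that every contract profile is weakly dominated by an affine one, and he constructed a linear equilibrium. We determine how far that equilibrium can be improved.

We assume linear benefits, a strictly convex cost homogeneous of degree $k>1$, a nonbinding bound on effort, unbounded nonnegative signals, and aggregate limited liability. In every dimension, we give an exact formula for the best total worst-case payoff over all pure equilibria in arbitrary contracts. For $k\ge2$, the linear equilibrium is best. For $1<k<2$ and fixed total benefit, the linear equilibrium yields $\Theta(n^{-1/(k-1)})$, whereas the best equilibrium yields $\Theta(1/n)$. Maximized over $k$, the ratio is $e^{n\pm O(\log n)}$. The better equilibria pay the agent an option and include zero-sum side bets among the principals. The same payoff rates hold when signals lie in a box that exceeds the effort range by a constant factor.

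## 1 Introduction

When several principals hire the same agent, each would like the others to pay for his incentives. The resulting loss grows with the number of principals. How much of this loss is unavoidable, and how much comes from restricting attention to simple contracts?

Distributional robustness seems to settle the question. In the model of Zuo (2026), principals know the expected signal of each action and evaluate contracts under the worst distribution with those means. A single principal then loses nothing by using a linear contract (his Theorem 1). With several principals, any profile can be replaced by an affine profile that all of them weakly prefer (his Theorem 2). For costs homogeneous of degree $k$, there is a linear equilibrium in which effort is chosen as if costs were inflated by $1+n(k-1)$ (his Theorem 6).

However, the affine profile that dominates an equilibrium need not be an equilibrium itself. We show that this distinction can matter by an arbitrarily large factor, and we compute the factor.

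### 1.1 Our Setting and Results

We use Zuo's common agency game with linear benefits and homogeneous costs. Signals range over $\mathbb R_+^d$, and the bound on effort does not bind. Equilibria are in pure strategies, and contracts are arbitrary functions of the signal with a nonnegative sum.

Our main result (Theorem 1) is a one-variable formula for the best total worst-case payoff in equilibrium. With total benefit held fixed, it gives the following rates.

| Cost degree | Best affine equilibrium | Best equilibrium |
|---|---|---|
| $k\ge2$ | $\Theta(n^{-1/(k-1)})$ | exactly the same |
| $1<k<2$ | $\Theta(n^{-1/(k-1)})$ | $\Theta(1/n)$ |

For $k$ close to $1$, five principals suffice for a strict improvement. Ten suffice for a factor of $29$.

**Options and side bets.** In our equilibria, the agent is paid for output above a strike. Each principal also pays a surcharge near two output levels assigned to her, and the others pay correspondingly less. These bets do not affect the agent. They deter deviations because each principal fears the distribution under which she loses her own bet.

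**A bound on all equilibria.** The matching bound assumes no symmetry, monotonicity or continuity of contracts. We certify each principal's guarantee by a separating hyperplane. Small deviations restrict these certificates, and their sum recovers the value of the construction.

**Extensions.** The best worst-case welfare has the same order as the best payoff. For $k<2$ and identical principals, the optimum is asymptotically attained by continuous contracts that are individually nonnegative. Bounded signals change the best payoff by at most a constant factor, provided their range exceeds the effort range by a constant factor.

### 1.2 Related Work

**Robust contracts.** Carroll (2015) proved that linear contracts are max-min optimal when the action set is uncertain. We adapt two of his ideas: certifying a guarantee by separation, and hurting the principal by mixing in zero output. Dütting, Roughgarden and Talgam-Cohen (2019) introduced the known-means model for scalar outcomes. Zuo (2026), the closest work, extended it to several tasks and parties. The game and the linear benchmark below are his. His equilibrium analysis covers linear profiles only.

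**Common agency.** Bernheim and Whinston (1986) showed that, with known distributions, the aggregate equilibrium contract implements its action at least cost. Summing the principals' optimality conditions is a standard device that goes back to their work. Marku, Ocampo and Tondji (2024) study common agency under Carroll's form of uncertainty and obtain equilibria in linear revenue-sharing contracts. Aggregate limited liability follows their formulation. Bhaskar, Pyne and Saxena (2026) study principals who cooperate on a joint contract.

**Ambiguity as an instrument.** Riedel and Sass (2014) and Dütting, Feldman, Peretz and Samuelson (2024) show that creating ambiguity can be strategically useful. Our contracts are deterministic and public, and the bets use only the ambiguity already in the signal. Their role resembles budget breaking in Holmström (1982): they sum to zero, but their worst-case values do not.

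### 1.3 Paper Organization

Section 2 describes the game. Section 3 states the main result and constructs the equilibria. Section 4 bounds all equilibria, and Section 5 gives extensions. The appendix contains the remaining proofs.

## 2 The Common Agency Problem

There are $n\ge2$ principals. The agent chooses $a\in\mathcal A\subset\mathbb R_+^d$ at cost $c(a)$. The function $c:\mathbb R_+^d\to\mathbb R_+$ is continuously differentiable, nondecreasing, strictly convex, and homogeneous of degree $k>1$. This is the range of degrees in Zuo's Assumption 1. (For $k<2$, such a cost is not twice differentiable at the origin.)

Principal $i$ obtains benefit $\langle r_i,a\rangle$, where $r_i\in\mathbb R_+^d$ and $r=\sum_i r_i\ne0$. Let $R=\max\{\langle r,a\rangle:c(a)\le1\}$. By homogeneity,

$$\langle r,a\rangle\le R\,c(a)^{1/k},\tag{1}$$

with equality along some ray. We assume that $\mathcal A$ is compact and convex and contains every $a\ge0$ with $c(a)\le R^{k/(k-1)}$. In particular, it contains every action whose benefit covers its cost.

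The signal space is $\mathcal X=\mathbb R_+^d$. Principal $i$ offers $w_i:\mathcal X\to\mathbb R$, and the aggregate $w=\sum_iw_i$ must be nonnegative. Write

$$y_i(x)=\langle r_i,x\rangle-w_i(x),\qquad z_i=y_i+w.$$

The function $z_i$ does not depend on $w_i$. A deviation by principal $i$ therefore amounts to choosing a new aggregate $w'\ge0$ and receiving $z_i-w'$.

A mapping $F$ is *compatible* if $F(a)$ has mean $a$ for every action. We take all distributions to be finitely supported. This loses nothing when payments are integrable, since finitely many expectations can be matched by a finitely supported distribution. The agent knows $F$ and maximizes expected payment minus cost.

Principal $i$'s *guarantee* $V_i$ is the infimum of her expected payoff over compatible mappings that admit a best response. Worst-case welfare $W$ is the corresponding infimum of $\langle r,a\rangle-c(a)$. An *equilibrium* is a profile in which no deviation raises the deviator's guarantee. We write $V=\sum_iV_i$.

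**Plausible distributions.** Let $a_G$ denote the mean of a distribution $G$. The convex envelope of a function $f$ is $\underline f(a)=\inf\{\mathbb E_Gf:a_G=a\}$. For $a_G\in\mathcal A$, define

$$S(G)=\mathbb E_Gw-c(a_G),\qquad U=\max_{a\in\mathcal A}\,[\underline w(a)-c(a)].$$

Thus $U$ is the utility the agent can secure under every $F$. The maximum exists because a finite convex function on a polyhedron is upper semicontinuous (Rockafellar, 1970, Theorems 10.2 and 20.5).

**Definition 1.** A maximizer in the definition of $U$ is an *anchor*. A distribution $G$ with mean in $\mathcal A$ is *plausible* if $S(G)\ge U$. The aggregate is *rigid* if no such $G$ has $S(G)>U$.

Every affine aggregate is rigid.

**Lemma 1.** *Under any tie-breaking rule,*

$$V_i=\inf_{G\text{ plausible}}\mathbb E_Gy_i,\qquad W=\inf_{G\text{ plausible}}[\langle r,a_G\rangle-c(a_G)].$$

*If $w$ is rigid, the plausible distributions are exactly those whose mean is the unique anchor.*

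## 3 Equilibria That Improve on Linear Contracts

For $b\in(0,1)$ and $Q\ge0$, define

$$p(b)=\frac{1-b^k}{1-b},\qquad q(b)=p(b)-1,\qquad \rho(b)=\frac{q(b)-(k-1)b^k}{1-b^{k-1}},$$

$$\Gamma(Q)=\left(\frac{R}{k(1+Q)}\right)^{k/(k-1)}.$$

The function $p$ increases continuously and strictly from $p(0)=1$ to $p(1)=k$. Set

$$\mathsf{LIN}_n=kn(k-1)\,\Gamma\big(n(k-1)\big),\qquad \Phi_n(b)=\rho(b)\,nq(b)\,\Gamma\big(nq(b)\big).$$

The quantity $\mathsf{LIN}_n$ is the total payoff in Zuo's linear equilibrium. Let $\mathsf{OPT}_n$ be the supremum of $V$ over all equilibria.

**Theorem 1 (Best Equilibrium).** *In the game of Section 2,*

$$\mathsf{OPT}_n=\max\Big\{\mathsf{LIN}_n,\ \sup_{0<b<1}\Phi_n(b)\Big\}.$$

*Among equilibria with an affine aggregate, the largest value of $V$ is $\mathsf{LIN}_n$.*

**Corollary 1.** *In the same game:*

1. *If $k\ge2$, then $\mathsf{OPT}_n=\mathsf{LIN}_n$ for every $n$.*
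2. *If $1<k<2$ and $R$ is fixed, then*
$$\lim_{n\to\infty}n\,\mathsf{OPT}_n=\left(\frac{2(k-1)}{2-k}\right)^2\left(\frac{R(2-k)}{k^2}\right)^{k/(k-1)}.$$
*Hence $\mathsf{OPT}_n/\mathsf{LIN}_n=\Theta(n^{(2-k)/(k-1)})$.*
3. *As $n\to\infty$, $\ \sup_{k>1}\mathsf{OPT}_n/\mathsf{LIN}_n=e^{n\pm O(\log n)}$.*

The threshold $k=2$ has a simple source. In both families, the marginal loss from free riding is $n$ times worst-case effort times a slope of marginal cost. With linear contracts, that slope is measured at the low equilibrium effort. With an option, it is averaged between a low effort and a much higher anchor. Averaging helps when marginal cost is concave.

We will use the following elementary facts.

**Lemma 2.** *(i) The function $b\mapsto b\,p(b)^{-1/(k-1)}$ is concave on $[0,1]$. (ii) The function $\rho$ is positive and increasing, with $\rho(b)\le k/2$ and $\rho(b)\le(k+1)b/2$. As $b\to0$, $\rho(b)\sim q(b)\sim b$.*

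In the rest of this section we construct equilibria of value $\Phi_n(b)$ and $\mathsf{LIN}_n$.

**Step 1: Bounding Every Deviation.** One family of distributions controls all deviations at once.

**Lemma 3.** *Suppose $z_i(0)=0$. For each $a\in\mathcal A$, fix a distribution $G_a$ with mean $a$. No deviation guarantees principal $i$ more than*

$$\sup_{a\in\mathcal A,\ \beta\in[0,1]}\ \beta\big(\mathbb E_{G_a}z_i-p(\beta)c(a)\big).\tag{2}$$

*Proof.* Let $w'$ be the new aggregate, let $a$ be an anchor for it, and put $P=\mathbb E_{G_a}w'$. The utility the agent can secure is at most $P-c(a)$. The distribution $\beta G_a+(1-\beta)\delta_0$ gives him at least $\beta P-\beta^kc(a)$. It gives principal $i$ at most $\beta(\mathbb E_{G_a}z_i-P)$.

If $P\le c(a)$, take $\beta=0$. If $P\ge kc(a)$, take $\beta=1$. Otherwise choose $\beta$ with $p(\beta)c(a)=P$, so that $\beta P-\beta^kc(a)=P-c(a)$. In each case the distribution is plausible, and her payoff is at most (2). ∎

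**Step 2: Defining the Contracts.** Fix $b\in(0,1)$ and write $q=q(b)$. Measure money in units of $\Gamma(nq)$. In these units, $R=k(1+nq)$.

Define the output index $\xi(x)=\langle r,x\rangle/R$. By (1), $c\ge\xi^k$, and some $a^\circ\in\mathcal A$ has $c(a^\circ)=\xi(a^\circ)=1$. Set

$$\lambda=\frac b{1-b},\qquad \tau=1-\frac{p(b)}k,\qquad K=k\Big(\lambda+\frac1n\Big),\qquad v=q\rho(b).$$

Then $0<\tau<1$, $q=\lambda(1-b^{k-1})$, and $v=\lambda(q-(k-1)b^k)>0$. The function

$$Z(t)=kp(b)\,t-(1+\lambda)k\min(t,\tau)$$

is convex, with $Z(0)=0$ and $Z(\tau)=k\tau(q-\lambda)<0$. We can therefore choose distinct $\tau_1,\dots,\tau_n\in(\tau,1)$ satisfying

$$Z(\tau_i)\le\tau_i\,v^{(k-1)/k}.\tag{3}$$

Also choose distinct $M_1,\dots,M_n>\max_{\mathcal A}\xi$. The *side bets* are functions $s_i:\mathbb R_+\to\mathbb R$ such that

$$\sum_is_i=0,\qquad s_i(t)\le K\min(t,\tau),\quad\text{with equality at }t=\tau_i,M_i.\tag{4}$$

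For example, take continuous $\chi_i:\mathbb R_+\to[0,1]$ with disjoint supports in $(\tau,\infty)$ and $\chi_i(\tau_i)=\chi_i(M_i)=1$, and let

$$s_i=K\tau\Big(\chi_i-\frac1{n-1}\sum_{j\ne i}\chi_j\Big).\tag{5}$$

The contracts are

$$\boxed{\,w_i(x)=\frac kn\big(\xi(x)-\tau\big)_++s_i(\xi(x))+\Big\langle r_i-\frac rn,\,x\Big\rangle.\,}$$

The last term vanishes for identical principals. The aggregate is the option $w=k(\xi-\tau)_+$. Substituting and using (4) gives

$$y_i=kq\xi+\frac kn\min(\xi,\tau)-s_i(\xi)\ \ge\ \lambda\big(w-kb^{k-1}\xi\big).\tag{6}$$

Moreover, $z_i=Z(\xi)$ wherever $s_i(\xi)=K\min(\xi,\tau)$. This includes the levels $0$, $\tau_i$ and $M_i$.

**Step 3: Each Principal Is Guaranteed $v$.** Since $w$ is convex, $\underline w=w$, so $U\ge w(a^\circ)-1=q$. Let $G$ be plausible and put $t=\xi(a_G)$. Then $\mathbb E_Gw\ge q+t^k$. By (6),

$$\mathbb E_Gy_i\ge\lambda\big(q+t^k-kb^{k-1}t\big)\ge\lambda\big(q-(k-1)b^k\big)=v.$$

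**Step 4: No Deviation Guarantees More.** We apply Lemma 3. Fix $a\in\mathcal A$ and put $t=\xi(a)$. If $t=0$, take $G_a=\delta_a$, and the expression in (2) is at most zero.

If $0<t\le\tau_i$, support $G_a$ on the multiples of $a$ with index $0$ and $\tau_i$. By (3), $\mathbb E_{G_a}z_i\le v^{(k-1)/k}t$. Since $v^{(k-1)/k}t-t^k\le v$, the expression in (2) is at most $v$.

If $t>\tau_i$, support $G_a$ on the multiples of $a$ with index $\tau_i$ and $M_i$. Then $\mathbb E_{G_a}z_i=kp(b)t-D$, where $D=(1+\lambda)(k-p(b))$. Using $c(a)\ge t^k$ and maximizing over $t\ge0$, we bound the expression in (2) by

$$h(\beta)=(k-1)\,p(b)^{k/(k-1)}\,\beta\,p(\beta)^{-1/(k-1)}-D\beta.$$

By Lemma 2(i), $h$ is concave. The identities $bp'(b)=\lambda(p(b)-kb^{k-1})$ and $bp(b)=q+b^k$ give

$$h'(b)=(k-1)p(b)-bp'(b)-D=kq-k\lambda(1-b^{k-1})=0,$$

$$h(b)=b^2p'(b)=v.$$

Hence $h\le v$ on $[0,1]$. The profile is an equilibrium with $V=nv$, which equals $\Phi_n(b)$ in the original units.

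**Step 5: The Linear Equilibrium.** Lemma 3 also recovers Zuo's benchmark. Measure money in units of $\Gamma(n(k-1))$, define $\xi$ as before, and let $w_i=k\xi/n+\langle r_i-r/n,x\rangle$. The agent chooses an action with $\xi=1$, so $V_i=k(k-1)$. Here $z_i=k^2\xi$. Since $p(\beta)\ge k\beta^{k-1}$, the expression in (2) is at most $k^2\beta t-k(\beta t)^k\le k(k-1)$. This profile is an equilibrium of value $\mathsf{LIN}_n$.

## 4 A Matching Bound on All Equilibria

Fix any equilibrium. By making the aggregate zero, principal $i$ can guarantee $z_i(0)$. Hence every $V_i$ is finite and $V\ge(n-1)w(0)\ge0$.

We always have $U\ge\underline w(0)=w(0)$. If equality holds, then $\delta_0$ is plausible, so $V\le0$ and $W\le0$. We therefore assume $U>w(0)$.

Let $a$ be an anchor, and put $C=c(a)>0$ and $P=\underline w(a)=U+C$. Since $\delta_a$ is plausible,

$$0\le V\le\langle r,a\rangle-P.\tag{7}$$

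Together with (1), this gives $C<R^{k/(k-1)}$. Our goal is to show that costs are effectively inflated by a factor $1+Q$, in the sense that

$$\Big(1-\frac1m\Big)k(1+Q)\,C\le\langle r,a\rangle\qquad\text{for all }m>1.\tag{8}$$

**Step 1: Rigid Aggregates.** The first lemma will show that side bets alone cannot help.

**Lemma 4.** *If $w$ is rigid, then $P=kC$, and (8) holds with $Q=n(k-1)$.*

**Step 2: Certifying the Guarantees.** Otherwise, each guarantee has a pointwise certificate.

**Lemma 5.** *Suppose $w$ is not rigid. For each $i$, there are $\lambda_i>0$ and an affine function $\ell_i\le c$ on $\mathcal A$, touching $c$ at exactly one point $a^i\in\mathcal A$, such that*

$$y_i(x)\ge V_i+\lambda_i\big(w(x)-\ell_i(x)-U\big)\qquad\text{for all }x\in\mathcal X.\tag{9}$$

The multiplier $\lambda_i$ measures how much principal $i$ values the agent's secured utility. The point $a^i$ is the action she fears.

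**Step 3: Small Deviations.** A principal can rescale the aggregate or add a nonnegative linear payment. Neither change may be profitable.

**Lemma 6.** *The certificates of Lemma 5 satisfy*

$$(1+\lambda_i)\big(U+c(a^i)\big)=\lambda_iP,\qquad (1+\lambda_i)\,a^i\ge\lambda_ia.$$

The first condition forces every multiplier to be at least $U/C$. This is how the number of principals enters the bound.

**Step 4: Adding the Certificates.** Summing (9) at $x=0$ bounds $V$. Summing it at $x=ma$ bounds $C$.

**Lemma 7.** *If $w$ is not rigid, there are $b\in(0,1)$ and $Q\ge nq(b)$ such that $U=q(b)C$, $V\le\rho(b)QC$, and (8) holds.*

*Proof of Theorem 1.* Section 3 gives the lower bounds. For the upper bounds, (1) and (8) imply $C\le\Gamma(Q)$ on letting $m\to\infty$.

If $w$ is rigid, (7) gives $V\le RC^{1/k}-kC$. This expression increases in $C$ up to $\Gamma(k-1)$. At $C=\Gamma(n(k-1))$ it equals $\mathsf{LIN}_n$. Hence $V\le\mathsf{LIN}_n$, which covers all affine aggregates.

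Otherwise $V\le\rho(b)\,Q\,\Gamma(Q)$. If $Q<n(k-1)$, choose $b'\ge b$ with $nq(b')=Q$. Since $\rho$ increases, $V\le\Phi_n(b')$. If $Q\ge n(k-1)$, note that $Q\,\Gamma(Q)$ decreases for $Q\ge k-1$ and that $\rho\le k/2$. Thus $V\le\mathsf{LIN}_n/2$. ∎

## 5 Beyond the Basic Setting

### 5.1 Social Welfare

Zuo measures the linear equilibrium by its share of first-best welfare. Here first-best welfare is $(k-1)\Gamma(0)$, independent of $n$. The linear equilibrium has welfare $\Theta(n^{-1/(k-1)})$.

**Theorem 2.** *In the game of Section 2, with $k$ and $R$ fixed, the supremum of $W$ over all equilibria is $\Theta(n^{-\min\{1,\,1/(k-1)\}})$.*

### 5.2 Individual Limited Liability

The improvement does not require any principal to collect money from the agent.

**Proposition 1.** *Fix $1<k<2$ and $R$, and let $r_i=r/n$. For all sufficiently large $n$, there is an equilibrium with $V=(1-o(1))\mathsf{OPT}_n$ in which every $w_i$ is continuous and nonnegative. It remains an equilibrium if all contracts are required to be nonnegative.*

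### 5.3 Bounded Signals

**Proposition 2.** *Replace $\mathcal X$ by a box $\prod_j[0,\bar x_j]$ containing $m\mathcal A$ for some $m>1$. Let $\eta=(m/(m-1))^{k/(k-1)}$, and let $\mathsf{OPT}_n$ be the value in Theorem 1. The supremum of $V$ over equilibria lies between $\mathsf{OPT}_n$ and $\eta\,\mathsf{OPT}_n$. For affine aggregates, it lies between $\mathsf{LIN}_n$ and $\eta\,\mathsf{LIN}_n$.*

## 6 Conclusion

In the game studied here, Zuo's linear equilibrium is the best pure equilibrium whenever costs are at least quadratic. Below that threshold, options with side bets improve the rate at which payoffs decay, and no pure equilibrium does better than the formula in Theorem 1. The affine profiles that dominate these better equilibria are not equilibria themselves. Our certificates rely on linear benefits. Strictly concave benefits and mixed equilibria remain open.

## A Proofs for Sections 2 and 3

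*Proof of Lemma 1.* The anchor gives the agent at least $U$ under every $F$. Hence the distribution of any best response is plausible.

Conversely, suppose $S(G)>U$. Set $F(a_G)=G$. For every other action $a'$, the definition of $U$ lets us choose $F(a')$ with $S(F(a'))<S(G)$. Then $a_G$ is the unique best response.

If $w$ is not rigid, mix a small amount of such a $G$ into any plausible distribution. Since $S$ is concave, the mixture has $S>U$. Payoffs and welfare are continuous in the mixing weight, which gives both formulas.

If $w$ is rigid and $a$ is an anchor, every distribution with mean $a$ has $S=U$. Every distribution with another mean has $S<U$, since otherwise strict convexity of $c$ would give a mixture with $S>U$. The agent therefore chooses $a$ under every $F$, and $F(a)$ can be any distribution with that mean. ∎

*Proof of Lemma 2.* Write $\kappa=k-1$.

(i) We have $p(b)=k\int_0^1(\sigma+(1-\sigma)b)^{\kappa}\,d\sigma$. For $b>0$, it follows that

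$$b\,p(b)^{-1/\kappa}=k^{-1/\kappa}\Big(\int_0^1H_\sigma(b)^{-\kappa}\,d\sigma\Big)^{-1/\kappa},\qquad H_\sigma(b)=\frac b{\sigma+(1-\sigma)b}.$$

Each $H_\sigma$ is positive and concave. A power mean of negative order is increasing, and it is concave by the reverse Minkowski inequality. The composition is therefore concave, and continuity extends this to $b=0$.

(ii) Put $b=e^{-\sigma}$ and $g(\sigma)=(1-e^{-\sigma})^{-1}-\sigma^{-1}$. Then

$$\rho(b)=\frac b{1-b}-\frac{\kappa b^k}{1-b^\kappa}=e^{-\sigma}\big[g(\sigma)+\kappa\big(1-g(\kappa\sigma)\big)\big].$$

The density on $[0,1]$ proportional to $x\mapsto e^{\sigma x}$ has mean $g(\sigma)$ and variance $g'(\sigma)$. Thus $g$ increases from $1/2$ to $1$, and $g'\le g$. Both $e^{-\sigma}g(\sigma)$ and $e^{-\sigma}(1-g(\kappa\sigma))$ are therefore positive and decreasing. So $\rho$ increases in $b$, with limit $k/2$ at $b=1$. The bracket is at most $(k+1)/2$ and tends to $1$ as $b\to0$. Finally, $q(b)=(b-b^k)/(1-b)\sim b$. ∎

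*Proof of Corollary 1.* Let $\kappa=k-1$ and $\theta=q(b)/\kappa\in(0,1)$. Then

$$\frac{\Phi_n(b)}{\mathsf{LIN}_n}=\frac{\rho(b)\,\theta}k\left(\frac{1+n\kappa}{1+n\kappa\theta}\right)^{k/\kappa}.\tag{10}$$

*Part 1.* The fraction in parentheses is at most $1/\theta$, so (10) is at most $\rho(b)\theta^{-1/\kappa}/k$. If $\kappa\ge1$, then $q(b)=b(1-b^\kappa)/(1-b)\ge\kappa b^\kappa$, so $\theta^{1/\kappa}\ge b$. By Lemma 2, (10) is at most $(k+1)/(2k)<1$.

*Part 2.* With $Q=nq(b)$,

$$n\Phi_n(b)=\frac{\rho(b)}{q(b)}\,Q^2\,\Gamma(Q).$$

Since $k/\kappa>2$, the function $Q^2\Gamma(Q)$ vanishes at infinity. Its maximum is at $Q^*=2\kappa/(2-k)$. The ratio $\rho/q$ is bounded and tends to $1$ as $b\to0$. Hence $n\Phi_n\to0$ uniformly for $b$ bounded away from zero, and $\limsup_n\sup_b n\Phi_n(b)\le(Q^*)^2\Gamma(Q^*)$. Choosing $nq(b)=Q^*$ attains this limit. Finally, $\mathsf{LIN}_n=\Theta(n^{-1/\kappa})=o(1/n)$.

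*Part 3.* For $\kappa\le1$, (10) is at most $(1+n\kappa)^{1+1/\kappa}\le(1+n)e^n$. Part 1 handles larger $\kappa$. For fixed $n$ and $b$, as $k\downarrow1$, (10) tends to

$$\Big(\frac b{1-b}-\frac b{\ln(1/b)}\Big)\,\theta_0\,e^{n(1-\theta_0)},\qquad\theta_0=\frac{b\ln(1/b)}{1-b}.$$

At $b=1/n$, this is $e^{n-O(\log n)}$. It exceeds $1.04$ at $(n,b)=(5,0.3)$ and exceeds $29$ at $(10,0.1)$. ∎

## B Proofs for Section 4

*Proof of Lemma 4.* For $t\in(0,1)$, rigidity applied to $t\delta_a+(1-t)\delta_0$ gives $tP-t^kC\le P-C$. Letting $t\uparrow1$ yields $P\ge kC$.

Every distribution with mean $a$ pays exactly $P$, so $V_i=\underline z_i(a)-P$ by Lemma 1. Principal $i$ can deviate to the linear aggregate with slope $\nabla c(ta)$. It induces $ta$ and pays $kt^kC$, by Euler's identity. Therefore

$$\underline z_i(ta)-kt^kC\le\underline z_i(a)-P\qquad(0<t\le1).$$

At $t=1$, this gives $P=kC$. It then shows that the convex function $t\mapsto\underline z_i(ta)$ has left derivative at least $k^2C$ at $1$. Thus

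$$z_i(ma)\ge V_i+kC+(m-1)k^2C.$$

The distribution $\frac1m\delta_{ma}+(1-\frac1m)\delta_0$ has mean $a$, so $w(ma)\le mkC$. Sum the last display over $i$, using $\sum_iz_i=\langle r,\cdot\rangle+(n-1)w$ and $V\ge0$. We obtain

$$m\langle r,a\rangle\ge kC\big[m+(m-1)n(k-1)\big],$$

which implies (8). ∎

*Proof of Lemma 5.* By Lemma 1, $V_i$ is the finite infimum of a linear functional on a convex set, subject to the concave constraint $S\ge U$. Some point satisfies the constraint strictly. The Lagrange multiplier theorem (Luenberger, 1969, §8.3) gives $\lambda_i\ge0$ with

$$\mathbb E_Gy_i\ge V_i+\lambda_i(S(G)-U)\qquad\text{whenever }a_G\in\mathcal A.\tag{11}$$

Suppose $\lambda_i=0$, and let principal $i$ change the aggregate to $(1-\varepsilon)w$. For small $\varepsilon>0$, the agent still secures at least $U-\varepsilon P>0$. Every distribution that is now plausible has $\mathbb E_Gw\ge U-\varepsilon P$. By (11), her new guarantee is at least $V_i+\varepsilon(U-\varepsilon P)$, a contradiction. So $\lambda_i>0$.

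Let $f=w-U+(V_i-y_i)/\lambda_i$. By (11), the concave envelope of $f$ is at most $c$ on $\mathcal A$. Since $\mathcal A$ contains interior points of $\mathcal X$, this envelope is finite on $\mathcal X$. Separate its hypograph from the epigraph of $c|_{\mathcal A}$. The hyperplane is not vertical, because the two domains share interior points. We obtain an affine $\ell_i$ with $f\le\ell_i$ on $\mathcal X$ and $\ell_i\le c$ on $\mathcal A$. The first inequality is (9).

Put $\Delta=c-\ell_i$. Taking expectations in (9) gives

$$\mathbb E_Gy_i-V_i\ge\lambda_i\big(S(G)-U+\Delta(a_G)\big).\tag{12}$$

The left side has infimum zero over plausible $G$. Hence $\min_{\mathcal A}\Delta=0$, and strict convexity makes the minimizer $a^i$ unique. ∎

*Proof of Lemma 6.* Fix $\gamma\in\mathbb R$ and $\phi\in\mathbb R_+^d$. For small $\varepsilon>0$, principal $i$ may choose the aggregate $(1+\varepsilon\gamma)w+\varepsilon\langle\phi,\cdot\rangle$. Define

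$$J(a')=\gamma\big(U+c(a')\big)+\langle\phi,a'\rangle.$$

By choosing $a$, the agent now secures $U+\varepsilon J(a)$.

Let $G$ be plausible after the deviation, and let $e=S(G)-U$, computed with the original contract. The deviation raises the expected payment under $G$ by $\varepsilon(\gamma e+J(a_G))$. Plausibility therefore implies

$$(1+\varepsilon\gamma)\,e\ge\varepsilon\big(J(a)-J(a_G)\big).$$

By (12), her new payoff minus $V_i$ is at least

$$\lambda_i\Delta(a_G)+(\lambda_i-\varepsilon\gamma)e-\varepsilon J(a_G)\ \ge\ \lambda_i\Delta(a_G)+\varepsilon\big[\lambda_iJ(a)-(1+\lambda_i)J(a_G)\big]-O(\varepsilon^2).$$

The error is uniform in $G$ because $J$ is bounded on $\mathcal A$.

Suppose $\lambda_iJ(a)>(1+\lambda_i)J(a^i)$. In a neighborhood of $a^i$, the bracket is bounded below by a positive constant. Outside that neighborhood, so is $\Delta$. For small $\varepsilon$, the deviation would then strictly raise her guarantee. Hence $\lambda_iJ(a)\le(1+\lambda_i)J(a^i)$.

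Taking $\gamma=\pm1$ and $\phi=0$ gives the first claim. Taking $\gamma=0$ and $\phi$ a coordinate vector gives the second. ∎

*Proof of Lemma 7.* Put $\omega=U/C>0$, $\beta_i=\lambda_i/(1+\lambda_i)$, and $t_i=(c(a^i)/C)^{1/k}$. By Lemma 6 and the monotonicity and homogeneity of $c$,

$$t_i^k=\beta_i-(1-\beta_i)\omega,\qquad\beta_i\le t_i<1.\tag{13}$$

Since $t_i^k\ge\beta_i^k$, we get $\omega\le q(\beta_i)$. Thus $\omega=q(b)$ for some $b\in(0,1)$, and $b\le\beta_i\le t_i$ for every $i$.

Define $Q_i=\lambda_i(1-t_i^{k-1})$ and $Q=\sum_iQ_i$. By (13), $\lambda_i(1-t_i^k)=\omega+t_i^k$. Since $t_i\ge\beta_i$,

$$Q_i=\omega+t_i^{k-1}\big(t_i-\lambda_i(1-t_i)\big)\ge\omega.$$

Hence $Q\ge nq(b)$.

*The affine functions.* We have $0<c(a^i)<C<R^{k/(k-1)}$, so $\mathcal A$ contains an open segment around $a^i$ along its ray. Tangency on this segment gives $\ell_i(0)=-(k-1)t_i^kC$. Also, $\ell_i(t_ia)\le c(t_ia)=t_i^kC$. Since $\ell_i$ is affine,

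$$\ell_i(ma)\le C\big(mk\,t_i^{k-1}-(k-1)t_i^k\big).\tag{14}$$

*Summing at $x=0$.* Since $\sum_iy_i(0)=-w(0)$ and $w(0)\ge0$, (9) gives

$$V\le\sum_i\lambda_i\big(U+\ell_i(0)\big)=C\sum_iQ_i\,\psi(t_i),\qquad\psi(t)=\frac{\omega-(k-1)t^k}{1-t^{k-1}}.$$

The derivative of $\psi$ has the sign of $\omega+t^k-kt$. For $t\in[b,1)$,

$$\omega+t^k\le q(t)+t^k=t\,p(t)\le kt.$$

Thus $\psi(t_i)\le\psi(b)=\rho(b)$, and $V\le\rho(b)QC$.

*Summing at $x=ma$.* For $t\le1$ we have $\underline w(ta)\le U+t^kC$, with equality at $t=1$. Convexity of $\underline w$ gives

$$w(ma)\ge U+C+(m-1)kC.\tag{15}$$

Combining (14), (15) and the inequality $1-kt^{k-1}+(k-1)t^k\ge0$, we get

$$w(ma)-\ell_i(ma)-U\ge(m-1)kC\,(1-t_i^{k-1}).$$

Summing (9) now yields

$$m\langle r,a\rangle\ge w(ma)+V+(m-1)kCQ\ge(m-1)kC(1+Q).$$

This is (8). ∎

## C Proofs for Section 5

*Proof of Theorem 2.* Under a plausible $G$, welfare equals $\sum_i\mathbb E_Gy_i+S(G)\ge V$. The lower bound therefore follows from Corollary 1.

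For the upper bound, we use the notation of Section 4 and again assume $U>w(0)$. If $w$ is rigid, then

$$W\le\langle r,a\rangle\le R\,\Gamma(n(k-1))^{1/k}=O(n^{-1/(k-1)}).$$

Otherwise take $b$ and $Q$ from Lemma 7, and put $t=q(b)/(k-1)\in(0,1)$. Let $G=\frac tm\delta_{ma}+(1-\frac tm)\delta_0$. By (15),

$$S(G)\ge\big((1-1/m)kt-t^k\big)C.$$

For large $m$, this exceeds $(k-1)tC=U$. So $G$ is plausible and $W\le t\langle r,a\rangle$. By (8), $nq(b)\le Q\le\langle r,a\rangle/(kC)$. With $\sigma=C^{1/k}\le R^{1/(k-1)}$, we conclude that

$$W\le\min\Big\{R\sigma,\ \frac{R^2\sigma^{2-k}}{nk(k-1)}\Big\}.$$

For $k\le2$, the second term is $O(1/n)$. For $k>2$, use the first term when $\sigma\le n^{-1/(k-1)}$ and the second term otherwise. ∎

*Proof of Proposition 1.* In Section 3, choose $b$ with $nq(b)=2(k-1)/(2-k)$. The proof of Corollary 1 shows that $\Phi_n(b)=(1-o(1))\mathsf{OPT}_n$. For this choice, $K=\Theta(1/n)$, $v=\Theta(n^{-2})$, and $\tau\to1-1/k$.

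Choose the $\tau_i$ in $(\tau+2K,\tau+3K)$. Then $Z(\tau_i)\le3k^2K=O(1/n)$. The right side of (3) is $\Theta(n^{-2(k-1)/k})$, and $2(k-1)/k<1$. Thus, for large $n$, (3) holds and $\tau_i<1$.

Use the bets (5), with all supports in $(\tau+2K,\infty)$. Off these supports, $w_i=w/n\ge0$. On them, $w_i\ge2kK/n-K\tau/(n-1)\ge0$. Requiring nonnegative contracts only removes deviations. ∎

*Proof of Proposition 2.* Lemmas 1–7 and their proofs apply to a box, with (8) asserted for the given $m$. The proof of Theorem 1 then gives the upper bounds with $R$ replaced by $Rm/(m-1)$. This multiplies $\mathsf{LIN}_n$ and $\Phi_n$ by $\eta$.

The linear equilibrium is unchanged. For the option equilibrium, we avoid the large levels $M_i$ as follows. Choose distinct $\tau_i\in(\tau,m\tau)$ satisfying (3). The sets $L_i=\{\tau_im^j:j\in\mathbb Z\}$ are disjoint. Let $s_i(t)$ equal $K\min(t,\tau)$ on $L_i$, equal $-K\min(t,\tau)/(n-1)$ on the other principals' sets, and equal zero elsewhere. Then (6) and Step 3 still hold, and $z_i=Z(\xi)$ whenever $\xi\in L_i\cup\{0\}$.

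For an action with $t=\xi(a)>0$, choose $\zeta\in L_i$ with $\zeta\le t<m\zeta$. Support $G_a$ on the multiples of $a$ with index $\zeta$ and $m\zeta$. Both points lie in $m\mathcal A$.

If $t\ge\tau_i$, both levels are at least $\tau_i$, so $\mathbb E_{G_a}z_i=kp(b)t-D$. Otherwise both are at most $\tau_i$, and convexity of $Z$ together with (3) gives $\mathbb E_{G_a}z_i\le v^{(k-1)/k}t$. These are the two estimates used in Step 4, so the profile is an equilibrium of value $\Phi_n(b)$. ∎
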